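\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xd}{x^\delta}
\newcommand{\yd}{y^\delta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On oversmoothing $\ell^1$-regularization and the geometry of the image space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $\ell^1$-regularization with the discrepancy principle for linear equations whose solution belongs to $\ell^2$ but not necessarily to $\ell^1$. Gerth and Hofmann expected optimal $\ell^2$-rates in this oversmoothing case and named a bound on the support of the regularized solutions as the missing step. We show that the answer depends on the norm in which noise and misfit are measured. For the image space $L^\infty$ and finitely smoothing operators with a localization property, which need not be diagonal, we prove such a support bound and an oracle inequality. The method then converges for every solution in $\ell^2$ and is order optimal on every solid set of solutions. Examples are integration in the Haar basis and invertible elliptic pseudodifferential operators of order below $-d/2$ on the $d$-torus in sufficiently regular wavelet bases. For the same operators, convergence on all of $\ell^2$ fails in every $L^q$ with $1\le q<\infty$. Without any localization, we prove that Morozov's principle diverges for a generic solution in every image space of non-trivial type, provided that the columns of the operator decay and its coordinate functionals grow with the same power of the index.
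\end{abstract}

\section{Introduction}
\label{sec:1}

The subject of this paper is the equation
\begin{equation} \label{eq:opeq}
Ax=y
\end{equation}
for an unknown real sequence, where $A$ is an {\it injective bounded linear} operator from $\ell^2$ to a real {\it Banach space} $Y$. Its solution $\xdag$ is to be recovered from data $\yd\in Y$ about which we only know that
\begin{equation} \label{eq:noise}
\|y-\yd\|_Y\le\delta .
\end{equation}
In $\ell^1$-regularization one fixes $p>1$ and takes minimizers $\xad$ of
\begin{equation} \label{eq:TIK}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_{\ell^1}\to\min,\qquad x\in\ell^1 .
\end{equation}
We select $\alpha>0$ by the {\it discrepancy principle}, so that the norm of the residual is a moderate multiple of $\delta$.

For $\xdag\in\ell^1$ the method converges in the $\ell^1$-norm with the rate
\begin{equation} \label{eq:l1rate}
\inf_{n\in\mathbb N}\Bigl(\sum_{k>n}|\xdag_k|+\gamma_n\delta\Bigr),
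\end{equation}
where the numbers $\gamma_n$ depend on the operator. This was shown in \cite{BFH13} under range conditions, in \cite{FG17} for all injective weak$^*$-to-weak continuous operators on $\ell^1$, and in \cite{GH18} for weak$^*$-to-weak$^*$ continuous ones, with a view to non-reflexive image spaces. In the closing section of \cite{GH18}, Gerth and Hofmann turn to the {\it oversmoothing} case $\xdag\in\ell^2\setminus\ell^1$. They expect that the discrepancy principle gives optimal rates in the $\ell^2$-norm for every $\xdag\in\ell^2$. Their plan is to compare $\xad$ with the truncation of $\xdag$ at an index $n(\delta)$, and they state as an open problem that the support of $\xad$ has to be bounded by this index.

Oversmoothing is well understood in Hilbert scales (cf.~\cite{HM18,Nat84}). For the $\ell^1$-penalty, a convergence theorem for diagonal operators with values in a Hilbert space was given in \cite{GH19}. Rates for non-diagonal and non-linear operators were derived from two-sided estimates and interpolation in \cite{CHY21,MH21,MH22}. Closest to our question is the work \cite{MH21} of Miller and Hohage, who obtain optimal rates for the discrepancy principle if $\|Ax\|_Y$ is equivalent to a weighted $\ell^2$-norm of $x$. Their error norms belong to the interpolation scale through this weighted space and the penalty space. For an ill-posed problem, $\ell^2$ itself is not a member of that scale.

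We show that the geometry of $Y$, which is irrelevant for convergence when $\xdag\in\ell^1$, becomes decisive under oversmoothing. Our positive results concern $Y=L^\infty$ and the localized, finitely smoothing operators of Property~\ref{prop:loc}. For them, the expectation of \cite{GH18} is correct. The support bound holds up to a constant factor (Theorem~\ref{thm:support}), and every regularized solution $\xd$ chosen by the discrepancy principle satisfies
\begin{equation} \label{eq:intro}
\|\xd-\xdag\|_{\ell^2}^2\le C\sum_{k=1}^\infty\min\Bigl\{|\xdag_k|,\frac{\delta}{\|Ae^{(k)}\|_{L^\infty}}\Bigr\}^2\qquad\mbox{for all }\xdag\in\ell^2,
\end{equation}
where $e^{(k)}$ is the $k$-th unit sequence. No method has a smaller worst-case error, up to a constant, on any solid set of solutions. The same holds in weighted $\ell^r$-norms if the localization is strong enough (Theorem~\ref{thm:oracle} and Corollary~\ref{cor:minimax}).

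These results cannot be transferred to the usual image spaces. For the same operators and $Y=L^q$, $1\le q<\infty$, the worst-case error is unbounded already for $\xdag_k=k^{-1}\log k$ (Theorem~\ref{thm:Lq}). Moreover, consider any operator with $\|Ae^{(k)}\|_Y\le Ck^{-a}$ and $|x_k|\le Ck^a\|Ax\|_Y$ for some $a>0$. Then Morozov's principle can converge on all of $\ell^2$ only if $Y$ contains the spaces $\ell^1_m$ uniformly (Theorem~\ref{thm:type}). In particular, $Y$ cannot be a Hilbert space or a uniformly convex space, and no equivalent norm on such a space helps.

The right-hand side of \eqref{eq:intro} goes back to Donoho's analysis \cite{Don95a} of soft thresholding under noise which is bounded in each coordinate, and thresholding in a wavelet-vaguelette decomposition \cite{Don95b} attains it in our setting as well. What is new is that the solutions of the coupled problem \eqref{eq:TIK} attain it, although no formula for them is available. A one-dimensional relative is the taut string, which minimizes many functionals at once in a uniform tube (cf.~\cite[Chapter~4]{Sch09}). Misfit terms in $L^\infty$ are natural for uniformly bounded errors such as quantization; see \cite{Cla12}.

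Section~\ref{sec:2} fixes the parameter choice and the class of operators. The support of the regularized solutions is located in Section~\ref{sec:3}, and the error bounds and their optimality follow in Section~\ref{sec:4}. Section~\ref{sec:5} contains the two divergence theorems. In Section~\ref{sec:6} we verify the localization property for examples and describe what remains open.

\section{Preliminaries and a localization property}
\label{sec:2}

We write $P_nx=(x_1,\dots,x_n,0,\dots)$ and denote the closed unit balls of $\ell^1$ and $\ell^2$ by $B_1$ and $B_2$. The letters $C$ and $c$ stand for positive constants which may change from line to line. They do not depend on $\delta$, $\yd$ or $\xdag$. Two numbers $1<\tau_1\le\tau_2$ are fixed throughout. Since minimizers need not be unique, we work with the following notion.

\begin{definition} \label{def:dp}
An element $\xd\in\ell^1$ is a {\rm discrepancy solution} for $\yd$ and $\delta$ if, for some $\rho\in[\tau_1\delta,\tau_2\delta]$, it solves
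\begin{equation} \label{eq:res}
\|x\|_{\ell^1}\to\min,\qquad\mbox{subject to}\quad\|Ax-\yd\|_Y\le\rho .
\end{equation}
\end{definition}

This covers Morozov's principle ($\tau_1=\tau_2$), the convention $\xd=0$ for $\|\yd\|_Y\le\tau_2\delta$, and the sequential discrepancy principle of \cite{AHM14} on a sufficiently fine grid. We recall the standard arguments.

\begin{proposition} \label{pro:basic}
Let $y$ belong to the closure of $A(\ell^1)$ and let \eqref{eq:noise} hold.
\begin{itemize}
\item[(i)] Problem \eqref{eq:res} has a solution for every $\rho>\delta$.
\item[(ii)] A minimizer of \eqref{eq:TIK} with $\tau_1\delta\le\|A\xad-\yd\|_Y\le\tau_2\delta$ is a discrepancy solution.
\item[(iii)] The inequalities in (ii) hold if $\|A\xad-\yd\|_Y\le\tau_2\delta<\|Ax^\delta_{\alpha/\omega}-\yd\|_Y$ for some $\omega$ with $(\tau_1/\tau_2)^{p-1}\le\omega<1$.
\end{itemize}
\end{proposition}

\begin{proof}
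The feasible set in (i) is not empty, and a minimizing sequence has a subsequence converging weakly in $\ell^2$. Its limit is a solution. Assertion (ii) follows by taking $\rho$ equal to $\rho_\alpha:=\|A\xad-\yd\|_Y$. For (iii), let $W(\rho)\in[0,\infty]$ be the infimum in \eqref{eq:res}. This function is convex, and $\rho_\alpha$ minimizes $\rho^p/p+\alpha W(\rho)$. Hence $-\rho_\alpha^{p-1}/\alpha\in\partial W(\rho_\alpha)$. Because $\rho_\alpha<\rho_{\alpha/\omega}$, the monotonicity of $\partial W$ gives $\rho_\alpha^{p-1}\ge\omega\rho_{\alpha/\omega}^{p-1}>(\tau_1\delta)^{p-1}$.
\end{proof}

Now let $\Omega$ be the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$, with Lebesgue measure and Euclidean distance $|t-t'|$. We organize the indices like those of a wavelet basis. The set $\mathbb N$ is divided into consecutive intervals $\Lambda_0,\Lambda_1,\dots$ with $\#\Lambda_j\ge c\,2^{jd}$. An index $k\in\Lambda_j$ has the {\it level} $j_k:=j$ and a {\it position} $t_k\in\Omega$, and each ball of radius $2^{-j}$ contains $t_k$ for at most $C$ indices $k\in\Lambda_j$. Thus $k$ and $2^{dj_k}$ are comparable. We set
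\[
D_j(t,t'):=1+2^j|t-t'| .
\]
Counting the positions in dyadic annuli shows for $N>d$, $R\ge1$ and $i\ge j\ge0$ that
\begin{equation} \label{eq:count}
\sum_{k\in\Lambda_i,\;D_j(t,t_k)\ge R}D_j(t,t_k)^{-N}\le C\,2^{(i-j)d}R^{d-N}\qquad\mbox{for all }t\in\Omega .
\end{equation}
By $Q_j$ we denote the coordinate projection onto $\Lambda_0\cup\dots\cup\Lambda_j$.

\begin{property} \label{prop:loc}
The operator $A:\ell^1\to L^\infty(\Omega)$ is bounded and linear, and there are $b>0$ and $M\ge2d+2$ such that the following holds.
\begin{itemize}
\item[(a)] The functions $g_k:=2^{bj_k}Ae^{(k)}$ are Lipschitz continuous with
\[
|g_k(t)|+2^{-j_k}|\nabla g_k(t)|\le C\,D_{j_k}(t,t_k)^{-M}\qquad\mbox{a.e. in }\Omega .
\]
\item[(b)] For all $x\in\ell^1$ and $k\in\mathbb N$ we have $|x_k|\le C\,2^{bj_k}\|Ax\|_{L^\infty}$.
\item[(c)] For all $x\in\ell^1$ and $j\ge0$ there is a decomposition $Q_jx=\sum_{l\in\Lambda_j}x^{(l)}$ with
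\[
\|x^{(l)}\|_{\ell^1}\le C\,2^{bj}\|Ax\|_{L^\infty},\qquad|Ax^{(l)}(t)|\le C\,D_j(t,t_l)^{-M}\|Ax\|_{L^\infty}.
\]
\end{itemize}
\end{property}

Item (a) says that the image of a basis element stays near its position. Item (b) is the range condition $e^{(k)}=A^*f^{(k)}$ of \cite{BFH13} with $\|f^{(k)}\|\le C2^{bj_k}$. In applications, item (c) comes from a partition of unity.

By (a) and \eqref{eq:count} we have
\begin{equation} \label{eq:ext}
\|Ax\|_{L^\infty}\le C\sum_{j=0}^\infty2^{-bj}\max_{k\in\Lambda_j}|x_k| .
\end{equation}
Therefore $A$ extends to the space $X_b\supset\ell^\infty$ of all sequences for which this sum is finite. For $x\in X_b$ the function $Ax$ is continuous, $\|A(I-P_n)x\|_{L^\infty}\to0$, and (b) remains valid. In particular, $A:\ell^2\to L^\infty(\Omega)$ is injective and compact, so that \eqref{eq:opeq} is ill-posed.

\section{The support of regularized solutions}
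\label{sec:3}

In this and the next section we assume that $Y=L^\infty(\Omega)$, that $A$ has Property~\ref{prop:loc}, and that \eqref{eq:noise} holds with $y=A\xdag$ and $\xdag\in X_b$.

The usual error analysis compares a minimizer with a competitor on the whole index set. In $L^\infty$ the constraint in \eqref{eq:res} acts pointwise. We can thus move towards the competitor near one point and leave the minimizer almost unchanged elsewhere. We do this with a slowly varying weight, a device familiar from local energy estimates for elliptic equations.

\begin{lemma} \label{lem:local}
Let $0<\kappa<1$ and $d<N\le M-d-1$. Let $x$ solve \eqref{eq:res} for some $\rho>0$, and let $z\in\ell^1$ satisfy $\|Az-\yd\|_{L^\infty}\le(1-\kappa)\rho$. If $x_k\ne0$ and $0\le j\le j_k$, then
\begin{equation} \label{eq:local}
2^{bj_k}\le C\Bigl(2^{bj}+\sum_{j_l>j,\;z_l\ne0}2^{bj_l}D_j(t_l,t_k)^{-N}\Bigr),
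\end{equation}
where $C$ depends only on $\kappa$, $N$ and the constants of Section~\ref{sec:2}.
\end{lemma}

\begin{proof}
Put $h:=z-x$, so that $\|Ah\|_{L^\infty}\le2\rho$. For $l\in\Lambda_j$ let $h^{(l)}$ be the pieces of $Q_jh$ from (c), and for $j_l>j$ let $h^{(l)}:=h_le^{(l)}$. Then $h=\sum_{j_l\ge j}h^{(l)}$, and Property~\ref{prop:loc} gives
\begin{equation} \label{eq:pieces}
|Ah^{(l)}(t)|\le C\rho\,D_{j_l}(t,t_l)^{-M},\qquad\|h^{(l)}\|_{\ell^1}\le C\rho\,2^{bj_l}.
\end{equation}
With $0<\varepsilon\le1$ to be fixed below, define
\[
w(t):=(1+\varepsilon2^j|t-t_k|)^{-N}\in(0,1],\qquad v:=\sum_{j_l\ge j}w(t_l)\,h^{(l)}\in\ell^1 .
\]
Let $l\in\Lambda_i$ with $i\ge j$, and write $\zeta=\varepsilon2^j|t-t_l|$. The ratio $w(t_l)/w(t)$ lies between $(1+\zeta)^{-N}$ and $(1+\zeta)^N$. Hence
\[
|w(t_l)-w(t)|\le N\zeta(1+\zeta)^{N-1}w(t)\le N\varepsilon\,2^{j-i}D_i(t,t_l)^Nw(t).
\]
Together with \eqref{eq:pieces} and \eqref{eq:count} this yields
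\[
|Av(t)-w(t)Ah(t)|\le C\varepsilon\rho\,w(t)\sum_{i\ge j}2^{j-i}\sum_{l\in\Lambda_i}D_i(t,t_l)^{-d-1}\le C_1\varepsilon\rho\,w(t),
\]
where $C_1$ does not depend on $\varepsilon$. We fix $\varepsilon$ such that $C_1\varepsilon\le\kappa/2$.

By (a) and $j\le j_k$ we have $|Ae^{(k)}|\le C_22^{-bj_k}w$. Set
\[
T:=\frac{\kappa\rho\,2^{bj_k}}{2C_2},\qquad v':=v-T\sgn(x_k)\,e^{(k)} .
\]
Then $|Av'-wAh|\le\kappa\rho w$, and almost everywhere in $\Omega$
\[
|A(x+v')-\yd|\le(1-w)|Ax-\yd|+w\,|Az-\yd|+\kappa\rho w\le\rho .
\]
Consequently $x+\theta v'$ is feasible in \eqref{eq:res} for $0\le\theta\le1$. Since $x_k\ne0$, minimality and convexity give for small $\theta>0$
\begin{align*}
\|x\|_{\ell^1}&\le\|x+\theta v'\|_{\ell^1}=\|x+\theta v\|_{\ell^1}-\theta T\\
&\le\|x\|_{\ell^1}+\theta\bigl(\|x+v\|_{\ell^1}-\|x\|_{\ell^1}-T\bigr).
\end{align*}
Using $|x_l+w(t_l)h_l|\le|x_l|+w(t_l)(|z_l|-|x_l|)$ for $j_l>j$, we conclude that
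\[
T\le\|x+v\|_{\ell^1}-\|x\|_{\ell^1}\le\sum_{l\in\Lambda_j}w(t_l)\|h^{(l)}\|_{\ell^1}+\sum_{j_l>j}w(t_l)\bigl(|z_l|-|x_l|\bigr).
\]
Here $w(t_l)\le\varepsilon^{-N}D_j(t_l,t_k)^{-N}$. The first sum is therefore at most $C\rho2^{bj}$. In the second sum the terms with $z_l=0$ are not positive, and for the others we use $|z_l|-|x_l|\le|h_l|\le C\rho2^{bj_l}$. This proves \eqref{eq:local}.
\end{proof}

Item (i) of the next theorem is a support bound of the kind asked for in \cite{GH18}. Item (ii) is a local version. It states that each non-zero component of $\xd$ is accounted for by a significant component of $\xdag$, which lies nearby and on a comparable or finer level.

\begin{theorem} \label{thm:support}
Let $A$ have Property~\ref{prop:loc}, let $Y=L^\infty(\Omega)$ and $\xdag\in X_b$, and let $\xd$ be any discrepancy solution for data satisfying \eqref{eq:noise}.
\begin{itemize}
\item[(i)] If $n\in\mathbb N$ and $\|A(I-P_n)\xdag\|_{L^\infty}\le\frac{\tau_1-1}2\,\delta$, then $\xd_k=0$ for all $k>Cn$.
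\item[(ii)] Let $\varepsilon>0$ and $M\ge2d+1+(b+d+1)/\varepsilon$. There are $J\in\mathbb N$ and $c_0\in(0,1]$, independent of $\xdag$, $\yd$, $\delta$ and $\xd$, such that for each $k$ with $\xd_k\ne0$ there is an index $l$ with $i:=j_l-j_k+J\ge1$ and
\begin{equation} \label{eq:witness}
|t_l-t_k|\le\sqrt d\;2^{J-j_k+\varepsilon i},\qquad|\xdag_l|>c_0\,\delta\,2^{bj_l-\varepsilon i}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Every $z\in\ell^1$ with
\begin{equation} \label{eq:margin}
\|A(z-\xdag)\|_{L^\infty}\le\tfrac{\tau_1-1}2\,\delta
\end{equation}
is admissible in Lemma~\ref{lem:local} with $\kappa=(\tau_1-1)/(2\tau_1)$. For (i), let $k>n$ and $\xd_k\neq0$. We take $z=P_n\xdag$, $j=j_n$ and $N=d+1$. The sum in \eqref{eq:local} is empty, so $j_k\le j_n+C$ and $k\le Cn$.

For (ii), let $J$ be arbitrary for the moment, let $\xd_k\ne0$ and put $j:=j_k-J$. Call an index $l$ {\it small} if $j_l>j$ and $|\xdag_l|\le c_0\delta2^{bj_l-\varepsilon(j_l-j)}$. Let $u$ be the restriction of $\xdag$ to the small indices. By \eqref{eq:ext} we can fix $c_0$, independently of $J$, such that
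\[
\|Au\|_{L^\infty}\le Cc_0\delta\sum_{i\ge1}2^{-\varepsilon i}\le\tfrac{\tau_1-1}4\,\delta .
\]
Suppose that no index $l$ with $i\ge1$ satisfies \eqref{eq:witness}. If $j<0$, every index has $i\geq1$ and satisfies the first inequality in \eqref{eq:witness}. Then $u=\xdag$ and $\|\yd\|_{L^\infty}<\tau_1\delta$, which forces $\xd=0$, a contradiction.

If $j\ge0$, take $z:=P_n(\xdag-u)$ with $n$ so large that \eqref{eq:margin} holds. All $l\in\Lambda_{j+i}$ with $i\ge1$ and $z_l\ne0$ have $D_j(t_l,t_k)\ge2^{\varepsilon i}$. With $N=d+(b+d+1)/\varepsilon$, Lemma~\ref{lem:local} and \eqref{eq:count} give
\[
2^{bJ}\le C\Bigl(1+\sum_{i\ge1}2^{(b+d)i}\,2^{-\varepsilon i(N-d)}\Bigr)=2C .
\]
As $C$ does not depend on $J$, this is impossible once $J$ is fixed large enough.
\end{proof}

\section{Convergence rates and their optimality}
\label{sec:4}

For $0<r\le\infty$ and $s>-b$, let $\ell^r_s\subset X_b$ be the space with the (quasi-)norm
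\[
\|x\|_{r,s}:=\bigl\|(2^{sj_k}x_k)_{k\in\mathbb N}\bigr\|_{\ell^r}.
\]
We put $\beta:=b+s>0$ and
\[
M_0(r,s):=2d+3+2\Bigl(1+\frac dr\Bigr)\Bigl(1+\frac{b+d+1}\beta\Bigr).
\]
The error will be compared with the sequence $m=m(\xdag,\delta)$ given by
\[
m_k:=\min\{|\xdag_k|,\,\delta\,2^{bj_k}\}.
\]
By (a) and (b), $2^{-bj_k}$ is comparable to $\|Ae^{(k)}\|_{L^\infty}$. Hence the case $r=2$, $s=0$ of the following theorem is \eqref{eq:intro}.

\begin{theorem} \label{thm:oracle}
Let $0<r\le\infty$ and $s>-b$. Let $A$ have Property~\ref{prop:loc} with $M\ge M_0(r,s)$, and let $Y=L^\infty(\Omega)$. Then
\begin{equation} \label{eq:oracle}
\|\xd-\xdag\|_{r,s}\le C\,\|m(\xdag,\delta)\|_{r,s}
\end{equation}
for all $\xdag\in\ell^r_s$, all $\delta>0$, all data with \eqref{eq:noise} and all discrepancy solutions $\xd$.
\end{theorem}

\begin{proof}
Let $h:=\xd-\xdag$. From (b) and $\|Ah\|_{L^\infty}\le(\tau_2+1)\delta$ we get $|h_k|\le C\delta2^{bj_k}$ for all $k$. Where $\xd_k=0$, this implies $|h_k|\le Cm_k$.

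To each $k$ with $\xd_k\ne0$ we assign one pair $(l,i)$ from Theorem~\ref{thm:support}~(ii), applied with $\varepsilon:=\beta/(2+2d/r)$. Then $m_l\ge c_0\delta2^{bj_l-\varepsilon i}$ and $j_k=j_l-i+J$, so that
\[
2^{sj_k}|h_k|\le C\delta\,2^{\beta(j_l-i)}\le C\,2^{-(\beta-\varepsilon)i}\,2^{sj_l}m_l .
\]
The pair $(l,i)$ determines $j_k$, and by \eqref{eq:witness} it is assigned to at most $C2^{\varepsilon id}$ indices $k$. The restriction of $h$ to the indices with a given value of $i$ thus has norm at most
\[
C\,2^{-(\beta-\varepsilon-\varepsilon d/r)i}\|m\|_{r,s}=C\,2^{-\beta i/2}\|m\|_{r,s}.
\]
These restrictions have disjoint supports, and summation over $i\ge1$ gives \eqref{eq:oracle}.
\end{proof}

For $r<\infty$ the right-hand side of \eqref{eq:oracle} tends to zero with $\delta$ by dominated convergence. Using $m_k\le C\delta k^{b/d}$ for $k\le n$ and $m_k\le|\xdag_k|$ for $k>n$, we obtain the $\ell^2$-counterpart of \eqref{eq:l1rate}.

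\begin{corollary} \label{cor:rate}
Let $A$ have Property~\ref{prop:loc} with $M\ge M_0(2,0)$, and let $Y=L^\infty(\Omega)$. Then for every $\xdag\in\ell^2$ the discrepancy solutions satisfy
\begin{equation} \label{eq:l2rate}
\|\xd-\xdag\|_{\ell^2}\le C\inf_{n\in\mathbb N}\Bigl(\|(I-P_n)\xdag\|_{\ell^2}+n^{\frac12+\frac bd}\,\delta\Bigr)\to0\quad\mbox{as}\quad\delta\to0 .
\end{equation}
\end{corollary}

We turn to lower bounds. The sequence $m$ itself cannot in general be hidden in the noise, because contributions from many levels may add up at one point of $\Omega$. However, a part of $m$ with comparable norm can be hidden.

\begin{proposition} \label{pro:lower}
Under the assumptions of Theorem~\ref{thm:oracle} there is, for all $\xdag\in\ell^r_s$ and $\delta>0$, a finitely supported $u$ with
\[
|u_k|\le|\xdag_k|\;\mbox{ for all }k,\qquad\|Au\|_{L^\infty}\le\delta,\qquad\|u\|_{r,s}\ge c\,\|m(\xdag,\delta)\|_{r,s}.
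\]
\end{proposition}

\begin{proof}
Choose a finite subset $F$ of the support of $m$ with $\|m1_F\|_{r,s}\ge\frac12\|m\|_{r,s}$. For $k\in F$ let $a_k:=2^{-bj_k}m_k/\delta\in(0,1]$, and put $N:=1+d/r$. We say that $l\in F$ {\it dominates} $k\in F$ if
\[
j_l>j_k\qquad\mbox{and}\qquad a_l\,2^{\beta j_l/2}\ge a_k\,2^{\beta j_k/2}D_{j_k}(t_k,t_l)^N .
\]
For $i\ge j$ we have
\begin{equation} \label{eq:tri}
D_j(t,t'')\le D_j(t,t')\,D_i(t',t''),
\end{equation}
so domination is transitive. Let $G\subset F$ consist of the indices which are not dominated. Every $k\in F\setminus G$ is dominated by some $l\in G$, and then
\[
2^{sj_k}m_k\le2^{-\beta(j_l-j_k)/2}D_{j_k}(t_k,t_l)^{-N}\,2^{sj_l}m_l .
\]
For fixed $l$, the factors in front of $2^{sj_l}m_l$ form a sequence in $k$ whose $\ell^r$-norm is bounded by \eqref{eq:count}. Hence $\|m\|_{r,s}\le C\|m1_G\|_{r,s}$.

Next fix $t\in\Omega$ and $R\ge1$, and let $G_R:=\{l\in G:D_{j_l}(t,t_l)\le R\}$. If this set is not empty, let $k$ be an element of lowest level. Since $k$ is not dominated and all $a_l$ are at most one, \eqref{eq:tri} shows that
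\[
a_l\le2^{-\beta(j_l-j_k)/2}R^{2N}\qquad\mbox{for all }l\in G_R .
\]
Each level contains at most $CR^d$ elements of $G_R$, and so $\sum_{l\in G_R}a_l\le CR^{2N+d}$. As $M\ge2N+d+1$, it follows from (a) that
\[
|A(m1_G)(t)|\le C\delta\sum_{l\in G}a_lD_{j_l}(t,t_l)^{-M}\le C\delta\sum_{n\ge0}2^{-nM}2^{(n+1)(2N+d)}\le C_1\delta
\]
with some $C_1\ge1$. The element $u:=m1_G/C_1$ has the required properties.
\end{proof}

A set $\mathcal M$ of sequences is {\it solid} if $x\in\mathcal M$ and $|u_k|\le|x_k|$ for all $k$ imply $u\in\mathcal M$. Ellipsoids with axes along the coordinates, hyperrectangles, Besov bodies and weak $\ell^r$-balls are solid. For an arbitrary mapping $\Phi:Y\to\ell^r_s$ we consider the worst-case error
\[
E(\Phi,\mathcal M,\delta):=\sup\{\|\Phi(\yd)-x\|_{r,s}:\;x\in\mathcal M,\;\|Ax-\yd\|_Y\le\delta\}.
\]

\begin{corollary} \label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:oracle}, let $\Phi_\delta$ select a discrepancy solution whenever one exists. Then for all non-empty solid sets $\mathcal M\subset\ell^r_s$ and all $\delta>0$
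\[
E(\Phi_\delta,\mathcal M,\delta)\le C\sup_{x\in\mathcal M}\|m(x,\delta)\|_{r,s}\le C'\inf_\Phi E(\Phi,\mathcal M,\delta),
\]
with constants that depend neither on $\mathcal M$ nor on $\delta$.
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:oracle}. For $x\in\mathcal M$ take $u$ from Proposition~\ref{pro:lower}. Both $0$ and $u$ belong to $\mathcal M$ and are compatible with the data $\yd=0$. Thus $\|u\|_{r,s}\le C\,E(\Phi,\mathcal M,\delta)$ for every $\Phi$.
\end{proof}

\section{Divergence in other image spaces}
\label{sec:5}

We first keep the operator and replace $L^\infty$ by $L^q$. Then the noise can be concentrated on a very small set. Fitting it costs less, in terms of the penalty, than any other way of reducing the residual by the same amount.

\begin{theorem} \label{thm:Lq}
Let $A$ have Property~\ref{prop:loc} and let $Y=L^q(\Omega)$ with $1\le q<\infty$. Let $\xdag\in\ell^\infty$ satisfy
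\begin{equation} \label{eq:growth}
\sup_{n\ge2}\;\frac1{\log n}\sum_{k=1}^n|\xdag_k|=\infty .
\end{equation}
Then there are $\delta_n\to0$ and data $y^{\delta_n}$ obeying \eqref{eq:noise} such that $\|x^{\delta_n}-\xdag\|_{\ell^\infty}\to\infty$ for every choice of discrepancy solutions $x^{\delta_n}$.
\end{theorem}

\begin{proof}
We begin with the inequality
\begin{equation} \label{eq:GN}
\|Ah\|_{L^\infty}\le C\bigl(2^{-bi}\|h\|_{\ell^\infty}+2^{id/q}\|Ah\|_{L^q}\bigr),\qquad h\in\ell^\infty,\;i\ge0 .
\end{equation}
Let $U:=\|Ah\|_{L^\infty}$. By (a) and (b), $AQ_ih$ has a Lipschitz constant of at most $C2^iU$. By \eqref{eq:ext}, $\|A(I-Q_i)h\|_{L^\infty}\le C2^{-bi}\|h\|_{\ell^\infty}$. Thus $|Ah|\ge U/2-C2^{-bi}\|h\|_{\ell^\infty}$ on a ball of radius $c2^{-i}$ around a maximum point of $|Ah|$, which gives \eqref{eq:GN}.

The function $V(\rho):=\inf\{\|z\|_{\ell^1}:\|A(z-\xdag)\|_{L^q}\le\rho\}$ is finite, convex and non-increasing on $(0,\infty)$. We claim that
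\[
\Gamma(\delta):=V(\tau_2\delta)-V(2\tau_2\delta)
\]
is unbounded as $\delta\to0$. Indeed, (b) and \eqref{eq:GN}, with $2^{bi}$ a large multiple of $n^{1+b/d}$, show that $\|P_nh\|_{\ell^1}\le\|h\|_{\ell^\infty}+Cn^\gamma\|Ah\|_{L^q}$ for some $\gamma>0$. With $h=\xdag-z$ we obtain
\[
\|P_n\xdag\|_{\ell^1}\le2V(n^{-\gamma})+\|\xdag\|_{\ell^\infty}+C .
\]
If $\Gamma$ were bounded near zero, then $V(\rho)=O(\log(1/\rho))$, contrary to \eqref{eq:growth}.

It now suffices to construct, for small $\delta$ with $\Gamma(\delta)\ge1$, data for which all discrepancy solutions have an $\ell^\infty$-error of at least $c\,\Gamma(\delta)$. Take an index $k$ on a level $j$ to be chosen below, and set
\[
\yd:=A\xdag+\xi,\qquad\xi:=\lambda Ae^{(k)},\qquad\lambda:=\delta/\|Ae^{(k)}\|_{L^q}.
\]
Item (b) gives $\|g_k\|_{L^\infty}\ge c$. By (a), $\|g_k\|_{L^q}$ is then comparable to $2^{-jd/q}$, so that
\[
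C_1^{-1}\,\delta\,2^{j(b+d/q)}\le\lambda\le C_1\,\delta\,2^{j(b+d/q)}.
\]
Fix $c_1>0$ and $0<\theta<1$ such that
\begin{equation} \label{eq:theta}
\theta+\bigl((\tau+2\theta)^q-(1-\theta)^q\bigr)^{1/q}\le\tau-c_1\qquad\mbox{for all }\tau\in[\tau_1,\tau_2].
\end{equation}
This is possible because $q<\infty$. By (a) there is $R$, independent of $k$, such that $\|\xi\|_{L^q(\Omega\setminus B)}\le\theta\delta$ for the ball $B$ of radius $R2^{-j}$ around $t_k$.

Let $\xd$ solve \eqref{eq:res} with $\rho\in[\tau_1\delta,\tau_2\delta]$, and put $h:=\xdag-\xd$. Assume that $\|h\|_{\ell^\infty}\le\eta\lambda$ and $j\ge L$. Then \eqref{eq:GN} with $i=j-L$ gives
\[
\|Ah\|_{L^q(B)}\le CR^{d/q}\bigl(2^{bL}\eta+2^{-Ld/q}\bigr)\delta\le\theta\delta,
\]
where we have fixed first a large $L\in\mathbb N$ and then a small $\eta>0$. The functions $1_{\Omega\setminus B}Ah$ and $1_B\xi$ have disjoint supports. Their sum has norm at most $\|Ah+\xi\|_{L^q}+2\theta\delta\le\rho+2\theta\delta$, and $\|1_B\xi\|_{L^q}\ge(1-\theta)\delta$. Hence \eqref{eq:theta} yields $\|Ah\|_{L^q}\le\rho-c_1\delta$. On the other hand, $z+\lambda e^{(k)}$ is feasible in \eqref{eq:res} whenever $\|A(z-\xdag)\|_{L^q}\le\rho$. Therefore
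\[
V(\rho-c_1\delta)\le\|\xd\|_{\ell^1}\le V(\rho)+\lambda,
\]
and the convexity of $V$ implies $\lambda\ge c_1\Gamma(\delta)/\tau_2$.

Finally, let $j$ be the largest integer with $C_1\delta2^{j(b+d/q)}<c_1\Gamma(\delta)/\tau_2$. For small $\delta$ we have $j\ge L$. The last conclusion is false for this $j$, and so $\|h\|_{\ell^\infty}>\eta\lambda\ge c\,\Gamma(\delta)$.
\end{proof}

The sequence $\xdag_k=k^{-1}\log k$ satisfies \eqref{eq:growth} and belongs to $\ell^r$ for all $r>1$. Together with Corollary~\ref{cor:rate} this gives a complete answer in the scale of Lebesgue spaces.

\begin{corollary} \label{cor:iff}
Let $A$ have Property~\ref{prop:loc} with $M\ge M_0(2,0)$, and let $Y=L^q(\Omega)$ with $1\le q\le\infty$. Then the following assertions are equivalent.
\begin{itemize}
\item[(i)] Some selection of discrepancy solutions converges in $\ell^2$ as $\delta\to0$ for every $\xdag\in\ell^2$, uniformly over the data with \eqref{eq:noise}.
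\item[(ii)] All discrepancy solutions satisfy \eqref{eq:l2rate} for every $\xdag\in\ell^2$.
\item[(iii)] $q=\infty$.
\end{itemize}
\end{corollary}

We now drop the localization and allow abstract image spaces. Of the bounded operator $A:\ell^2\to Y$ we only require that, for some $a>0$ and $C_0\ge1$,
\begin{equation} \label{eq:degree}
\|Ae^{(k)}\|_Y\le C_0k^{-a},\qquad|x_k|\le C_0k^a\|Ax\|_Y\qquad\mbox{for all }k\in\mathbb N,\;x\in\ell^2 .
\end{equation}
The operators of Sections~\ref{sec:3} and \ref{sec:4} satisfy this with $Y=L^\infty(\Omega)$ and $a=b/d$.

A Banach space {\it contains the spaces $\ell^1_m$ uniformly} if there is $\theta>0$ such that for each $m$ there are unit vectors $y_1,\dots,y_m$ with $\|\sum a_iy_i\|\ge\theta\sum|a_i|$ for all real $a_i$. Otherwise it is called {\it B-convex}. A space is B-convex if and only if its dual is, and if and only if it has a type greater than one (cf.~\cite[Chapter~13]{DJT95}). Every space isomorphic to a uniformly convex space is B-convex.

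\begin{theorem} \label{thm:type}
Let $Y$ be B-convex, let the bounded operator $A:\ell^2\to Y$ satisfy \eqref{eq:degree}, and let $\tau>1$. Let $\Phi_\delta(\yd)$ be any selection of solutions to \eqref{eq:res} with $\rho=\tau\delta$. Then
\begin{equation} \label{eq:div}
\limsup_{\delta\to0}\;\sup_{\|\yd-A\xdag\|_Y\le\delta}\|\Phi_\delta(\yd)\|_{\ell^2}=\infty
\end{equation}
for all $\xdag$ in a dense $G_\delta$-subset of $\ell^2$.
\end{theorem}

We prepare the proof by two lemmas, in which $A$, $\tau$ and $\Phi_\delta$ are as in the theorem, $Y$ is arbitrary, and $\varepsilon:=1/(2\tau)$. The first is a uniform boundedness principle.

\begin{lemma} \label{lem:baire}
Suppose that the conclusion of Theorem~\ref{thm:type} fails. Then there is $C_*\ge1$ such that for all $z,u\in\ell^2$ and $\rho>0$ with $\|Au\|_Y\le\varepsilon\rho$ there exists $x=x(z,u,\rho)\in\ell^1$ with
\begin{itemize}
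\item[(i)] $\|A(z+u-x)\|_Y\le\rho$,
\item[(ii)] $\|x\|_{\ell^2}\le C_*(\|z\|_{\ell^2}+\rho)$,
\item[(iii)] $\|x\|_{\ell^1}\le3\|v\|_{\ell^1}+C_*\rho\;$ for every $v\in\ell^1$ with $\|A(z+u-v)\|_Y\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E_n$ be the set of all $\xdag\in\ell^2$ such that $\|\Phi_\delta(\yd)\|_{\ell^2}\le n$ whenever $\|\yd-A\xdag\|_Y<\delta\le1/n$. It is closed because of the strict inequality, and \eqref{eq:div} holds outside $\bigcup_nE_n$. By Baire's theorem some $E_n$ contains a closed ball of radius $c_0\le1/n$ whose centre $\bar x=P_{n_0}\bar x$ is finitely supported. Set
\[
\lambda:=\frac{c_0}{\|z\|_{\ell^2}+\rho},\qquad\delta:=\frac{\lambda\rho}\tau,\qquad\yd:=A(\bar x+\lambda z+\lambda u),
\]
and define $x$ by $\Phi_\delta(\yd)=\bar x+\lambda x$. Then (i) holds. Since $\bar x+\lambda z\in E_n$ and $\|\lambda Au\|_Y<\delta\le1/n$, we have $\lambda\|x\|_{\ell^2}\le n+\|\bar x\|_{\ell^2}$, which is (ii). For $v$ as in (iii), minimality gives $\|\bar x+\lambda x\|_{\ell^1}\le\|\bar x+\lambda v\|_{\ell^1}$ and hence
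\[
\|x\|_{\ell^1}\le\|v\|_{\ell^1}+2\|P_{n_0}x\|_{\ell^1}\le3\|v\|_{\ell^1}+2\|P_{n_0}(x-v)\|_{\ell^1}.
\]
As $\|A(x-v)\|_Y\le2\rho$, the last term is at most $4C_0n_0^{a+1}\rho$ by \eqref{eq:degree}.
\end{proof}

The second lemma provides noise that stays away from the images of elements with moderate $\ell^2$-norm or moderate $\ell^1$-norm.

\begin{lemma} \label{lem:robust}
In the situation of Lemma~\ref{lem:baire} put $\theta:=\varepsilon^2/256$. For every $R\ge1$ there is $K(R)\ge1$ such that for every $S\ge1$ there exists $u\in\ell^1$ with
\[
\|Au\|_Y\le\varepsilon,\quad\;\|u\|_{\ell^1}\le K(R)\,S,\quad\;\dist\bigl(Au,\,A(SB_2+R\|u\|_{\ell^2}B_1)\bigr)\ge\theta .
\]
In particular, $\|u\|_{\ell^2}>S$.
\end{lemma}

\begin{proof}
Fix $L\in\mathbb N$ with $2^L\ge2^{a+1}C_0^2$ and $(8/5)^L\ge16C_*R$, and put $n:=64^L$. For $N\ge n$ and $0\le i\le L$ let
\begin{gather*}
w:=\sum_{k=N+1}^{N+n}e^{(k)},\qquad\mu_i:=\tfrac14(3C_*)^{i-L},\qquad\nu_i:=\tfrac n4\,5^{i-L},\\
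d_i:=\dist\bigl(Aw,A(\mu_iB_2+\nu_iB_1)\bigr).
\end{gather*}
Then $\nu_0\ge4C_*R\sqrt n$. If $v\in\frac14B_2$ and $v'\in\frac n4B_1$, one of the components $N+1,\dots,N+n$ of $w-v-v'$ is at least $\frac12$. Thus \eqref{eq:degree} gives
\begin{equation} \label{eq:d}
\frac{(2N)^{-a}}{2C_0}\le d_L\le\dots\le d_0\le C_0nN^{-a}.
\end{equation}
It follows that $d_0\le128^Ld_L$, so there is $i<L$ with $d_{i+1}\ge d_i/128$. Put $\rho:=2d_i$ and choose $v\in\mu_iB_2$ and $v'\in\nu_iB_1$ with $\|A(w-v-v')\|_Y\le\rho$. By \eqref{eq:d} we have $C_*\rho/\varepsilon\le\mu_0$ as soon as $N$ exceeds a bound depending on $R$, and we assume this.

We apply Lemma~\ref{lem:baire} twice. The element $x':=x(w-v,0,\rho)$, compared with $v'$ in (iii), satisfies
\[
\|A(w-v-x')\|_Y\le\rho,\qquad\|x'\|_{\ell^2}\le2C_*\sqrt n,\qquad\|x'\|_{\ell^1}\le4\nu_i\le n .
\]
The element $x'':=x(v,\,w-v-x',\,\rho/\varepsilon)$, compared with $w-x'$, satisfies
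\[
\|A(w-x'-x'')\|_Y\le\rho/\varepsilon,\qquad\|x''\|_{\ell^2}\le2C_*\mu_i,\qquad\|x''\|_{\ell^1}\le7n .
\]
For $\tilde u:=w-x'-x''$ we obtain $\|\tilde u\|_{\ell^1}\le9n$ and $R\|\tilde u\|_{\ell^2}\le4C_*R\sqrt n\le\nu_0$. Since $2C_*\mu_i+\mu_0\le\mu_{i+1}$ and $4\nu_i+\nu_0\le\nu_{i+1}$,
\[
\dist\bigl(A\tilde u,\,A(\mu_0B_2+R\|\tilde u\|_{\ell^2}B_1)\bigr)\ge d_{i+1}\ge\rho/256 .
\]
Hence $u:=\varepsilon^2\tilde u/\rho$ has the first and third of the asserted properties if $\varepsilon^2\mu_0/\rho\ge S$, and $\|u\|_{\ell^1}\le9n/\rho$. By \eqref{eq:d}, $\rho N^a$ lies between two positive constants that do not depend on $N$. It remains to take $N=\lceil K'S^{1/a}\rceil$ with $K'$ sufficiently large in terms of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
Suppose that the conclusion fails, and let $m\in\mathbb N$. Define in descending order
\[
R_m:=1,\qquad R_i:=5m\prod_{j=i+1}^m\bigl(5C_*K(R_j)\bigr)\quad\mbox{for }i<m .
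\]
Then, in ascending order, let $u_i$ be the element from Lemma~\ref{lem:robust} for $R_i$ and $S_i$, where $S_1:=C_*$ and $S_{i+1}:=5C_*\|u_i\|_{\ell^2}$. We have $\|u_i\|_{\ell^2}>S_i\ge C_*$ and
\[
\|u_j\|_{\ell^2}\le\|u_j\|_{\ell^1}\le5C_*K(R_j)\|u_{j-1}\|_{\ell^2}\qquad\mbox{for }j\ge2 .
\]
Consequently
\begin{equation} \label{eq:tail}
5\sum_{j>i}\|u_j\|_{\ell^1}\le R_i\|u_i\|_{\ell^2}.
\end{equation}
By the Hahn--Banach theorem there are unit vectors $\eta_i\in Y^*$ with
\begin{equation} \label{eq:sep}
\langle\eta_i,Az\rangle\ge\theta\qquad\mbox{for all }z\in u_i+S_iB_2+R_i\|u_i\|_{\ell^2}B_1 .
\end{equation}

Let signs $\sigma_1,\dots,\sigma_m\in\{-1,1\}$ be given. We use $\sigma_iAu_i$ as the noise in the $i$-th of $m$ steps, and the remainder left by each step as the exact solution of the next. That is, we define elements $x_i,z_i\in\ell^1$ by $z_0:=0$ and
\[
x_i:=x(z_{i-1},\sigma_iu_i,1),\qquad z_i:=z_{i-1}+\sigma_iu_i-x_i .
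\]
Item (i) of Lemma~\ref{lem:baire} gives $\|Az_i\|_Y\le1$ for all $i$. Therefore $v=\sigma_iu_i$ is admissible in (iii), and
\begin{equation} \label{eq:step1}
\|\sigma_iu_i-x_i\|_{\ell^1}\le4\|u_i\|_{\ell^1}+C_*\le5\|u_i\|_{\ell^1}.
\end{equation}
From (ii) we obtain by induction
\begin{equation} \label{eq:step2}
\|z_{i-1}-x_i\|_{\ell^2}\le S_i .
\end{equation}
Indeed, this holds for $i=1$. If it holds for $i$, then $\|z_i\|_{\ell^2}\le2\|u_i\|_{\ell^2}$ and
\[
\|z_i-x_{i+1}\|_{\ell^2}\le2(1+C_*)\|u_i\|_{\ell^2}+C_*\le S_{i+1}.
\]

For each $i$ we can write
\[
\sigma_iz_m=u_i+\sigma_i(z_{i-1}-x_i)+\sigma_i\sum_{j>i}(\sigma_ju_j-x_j).
\]
By \eqref{eq:tail}--\eqref{eq:step2} this implies $\sigma_i\langle\eta_i,Az_m\rangle\ge\theta$. The $\eta_i$ do not depend on the signs. For real numbers $a_i$ we choose the signs with $\sigma_ia_i=|a_i|$ and find
\[
\Bigl\|\sum_{i=1}^ma_i\eta_i\Bigr\|_{Y^*}\ge\sum_{i=1}^ma_i\langle\eta_i,Az_m\rangle\ge\theta\sum_{i=1}^m|a_i| .
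\]
Since $\theta$ does not depend on $m$, the space $Y^*$ is not B-convex. Then neither is $Y$, which contradicts the assumption.
\end{proof}

\section{Examples and further discussion}
\label{sec:6}

We verify Property~\ref{prop:loc} for two families of non-diagonal operators. In both, $x$ is the coefficient sequence of a function in an orthonormal basis $\{\psi_k\}_{k\in\mathbb N}$, so that the $\ell^2$-error is the error in $L^2(\Omega)$.

\begin{example}{\rm
Consider numerical differentiation on $\Omega=[0,1]$, that is,
\[
Ax(t)=\int_0^t\sum_{k=1}^\infty x_k\psi_k(t')\,dt'
\]
with the Haar basis. Let $\Lambda_j$ index the Haar functions whose support has length $2^{-j}$, with the constant function $\psi_1$ added to $\Lambda_0$. Let $t_k$ be the left end of the support, and let $b=\frac12$.

For $k\geq2$ the function $g_k$ is a tent of height $\frac12$ over the support of $\psi_k$, and $g_1(t)=t$. This gives (a) for every $M$. Further, $x_1=Ax(1)$, and for $k\ge2$ the coefficient $x_k$ is $-2^{j_k/2}$ times a second difference of $Ax$. This gives (b).

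The function $AQ_jx$ is the piecewise linear interpolant of $Ax$ on the grid of width $2^{-j-1}$. It is a combination of the nodal hat functions at the non-zero nodes, with coefficients bounded by $\|Ax\|_{L^\infty}$. The derivative of a hat function consists of at most two terms $\pm2^{j+1}1_E$ with dyadic intervals $E$ of length $2^{-j-1}$. The Haar coefficients of such a term have $\ell^1$-norm $1+\sum_{i=0}^j2^{i/2}\le C2^{j/2}$. Assigning each node to a nearest position $t_l$, $l\in\Lambda_j$, we get (c) for every $M$.}
\end{example}

\begin{example}{\rm
Let $\Omega$ be the torus and $a>d/2$. Let $\tilde A$ be a pseudodifferential operator of class $S^{-a}_{1,0}$ which preserves real functions and has an inverse of class $S^a_{1,0}$. This includes the Bessel potentials and the solution operators of uniquely solvable elliptic equations of order $a$ with smooth real coefficients. We set $Ax=\tilde A\sum_kx_k\psi_k$ with a periodized orthonormal wavelet basis and the usual levels and positions. The mother wavelets $\psi$ are assumed to satisfy
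\begin{equation} \label{eq:wavelet}
|\partial^\gamma\hat\psi(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}^R\qquad\mbox{for }|\gamma|\le R .
\end{equation}
Meyer wavelets do so for all $R$, and Daubechies wavelets of high order for any given $R$. We show that Property~\ref{prop:loc} holds with $b=a-d/2$ and any prescribed $M$ if $R$ is large enough.

For a pseudodifferential operator $T$ of order $\mu$ and for large $R$ we have the standard estimate
\begin{equation} \label{eq:molecule}
|T\psi_k(t)|\le C\,2^{j(\mu+d/2)}D_j(t,t_k)^{-M},\qquad k\in\Lambda_j .
\end{equation}
To see it, represent $T$ by a symbol $\sigma(t,\xi)$ on $\mathbb R^d\times\mathbb R^d$ that is periodic in $t$ (cf.~\cite[Chapter~4]{RT10}). Apart from the trivial case of the constant function, $T\psi_k$ is the periodization of
\[
2^{jd/2}\int_{\mathbb R^d}e^{2\pi\mathrm i\,2^j(t-t_k)\cdot\xi}\,\sigma(t,2^j\xi)\,\hat\psi(\xi)\,d\xi .
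\]
The $\xi$-derivatives of order $n$ of $2^{-j\mu}\sigma(t,2^j\xi)$ are at most $C\max\{|\xi|,|\xi|^{-1}\}^{|\mu|+n}$. Integration by parts and \eqref{eq:wavelet} then give \eqref{eq:molecule}. We use it for finitely many operators $T$ only.

Item (a) is \eqref{eq:molecule} for $\tilde A$ and $\nabla\tilde A$. Item (b) follows from $x_k=\langle Ax,(\tilde A^{-1})^*\psi_k\rangle$ and $\|(\tilde A^{-1})^*\psi_k\|_{L^1}\le C2^{bj_k}$. For (c), fix an integer $n$ with $2n>b+d$, and put $U:=\|Ax\|_{L^\infty}$ and $f:=AQ_jx$. We claim that
\begin{equation} \label{eq:coarse}
\|\partial^\gamma f\|_{L^\infty}\le C\,2^{j|\gamma|}U\qquad\mbox{for }|\gamma|\le2n .
\end{equation}
For $\gamma\ne0$ this follows from (b) and \eqref{eq:molecule} by summing over the levels up to $j$. For $\gamma=0$ take a smooth probability density $\phi$, supported within distance $2^{-j}$ of the origin, with $\|(1-\Delta)\phi\|_{L^1}\le C4^j$. The gradient bound gives $\|f-\phi*f\|_{L^\infty}\le CU$. Moreover
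\[
\phi*f=\phi*Ax-\sum_{i>j}\bigl((1-\Delta)\phi\bigr)*\sum_{k\in\Lambda_i}x_k(1-\Delta)^{-1}\tilde A\psi_k ,
\]
where the inner sum is bounded by $C4^{-i}U$. This proves \eqref{eq:coarse}.

Let $\{\chi_l\}_{l\in\Lambda_j}$ be a smooth partition of unity such that $\chi_l$ is supported within distance $C2^{-j}$ of $t_l$ and $|\partial^\gamma\chi_l|\le C2^{j|\gamma|}$. Let $x^{(l)}$ be the coefficient sequence of $\tilde A^{-1}(\chi_lf)\in L^2(\Omega)$. For $\nu\in\{0,n\}$ we have
\[
x^{(l)}_k=\bigl\langle(1-\Delta)^\nu(\chi_lf),\,(1-\Delta)^{-\nu}(\tilde A^{-1})^*\psi_k\bigr\rangle,
\]
and so, by \eqref{eq:molecule} and \eqref{eq:coarse},
\[
\sum_{k\in\Lambda_i}|x^{(l)}_k|\le C\,2^{i(b+d-2\nu)}\|(1-\Delta)^\nu(\chi_lf)\|_{L^1}\le C\,2^{(i-j)(b+d-2\nu)}\,2^{bj}U .
\]
Taking $\nu=0$ for $i\le j$ and $\nu=n$ for $i>j$ yields $\|x^{(l)}\|_{\ell^1}\le C2^{bj}U$. Since $\sum_lx^{(l)}=Q_jx$ and $Ax^{(l)}=\chi_lf$, item (c) holds.

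In this example the noise term in \eqref{eq:l2rate} is $n^{a/d}\delta$. For Meyer wavelets and a solution in the Sobolev space $H^\vartheta$, the $L^2$-error under uniform noise is therefore $O(\delta^{\vartheta/(\vartheta+a)})$ for every $\vartheta>0$. This includes the whole oversmoothing range $0<\vartheta\le d/2$. The norms $\|\cdot\|_{r,s}$ with $s>-b$ are equivalent to those of the Besov spaces $B^\vartheta_{r,r}$ with $\vartheta+a>d/r$. By Corollary~\ref{cor:minimax}, one and the same regularized solution is order optimal in all of them.}
\end{example}

Some questions are not settled by our results. The positive theorems need Property~\ref{prop:loc}, which excludes severely ill-posed problems and operators, like the Radon transform, that spread a basis element over the data domain. A priori choices of $\alpha$ have not been considered. Finally, Theorem~\ref{thm:type} makes no assertion about non-B-convex spaces such as the image space $\ell^1$ studied in \cite{GH18}, while Theorem~\ref{thm:Lq} treats $L^1$ only for localized operators. We do not know whether B-convexity in Theorem~\ref{thm:type} can be weakened to finite cotype. If so, convergence on all of $\ell^2$ under \eqref{eq:degree} would force $Y$ to contain the spaces $\ell^\infty_m$ uniformly.

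\begin{thebibliography}{99}

\bibitem{AHM14} S.~W.~Anzengruber, B.~Hofmann and P.~Math\'e. Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces. {\it Appl. Anal.}, 93:1382--1400, 2014.

\bibitem{BFH13} M.~Burger, J.~Flemming and B.~Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. {\it Inverse Problems}, 29:025013, 2013.

\bibitem{CHY21} D.-H.~Chen, B.~Hofmann and I.~Yousept. Oversmoothing Tikhonov regularization in Banach spaces. {\it Inverse Problems}, 37:085007, 2021.

\bibitem{Cla12} C.~Clason. $L^\infty$ fitting for inverse problems with uniform noise. {\it Inverse Problems}, 28:104007, 2012.

\bibitem{DJT95} J.~Diestel, H.~Jarchow and A.~Tonge. {\it Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem{Don95a} D.~L.~Donoho. De-noising by soft-thresholding. {\it IEEE Trans. Inform. Theory}, 41:613--627, 1995.

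\bibitem{Don95b} D.~L.~Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. {\it Appl. Comput. Harmon. Anal.}, 2:101--126, 1995.

\bibitem{FG17} J.~Flemming and D.~Gerth. Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. {\it J. Inverse Ill-Posed Probl.}, 26:85--94, 2018.

\bibitem{GH18} D.~Gerth and B.~Hofmann. On $\ell^1$-regularization under continuity of the forward operator in weaker topologies. arXiv:1711.08642, 2017.

\bibitem{GH19} D.~Gerth and B.~Hofmann. Oversmoothing regularization with $\ell^1$-penalty term. {\it AIMS Math.}, 4:1223--1247, 2019.

\bibitem{HM18} B.~Hofmann and P.~Math\'e. Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. {\it Inverse Problems}, 34:015007, 2018.

\bibitem{MH21} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. {\it Numer. Math.}, 149:341--374, 2021.

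\bibitem{MH22} P.~Miller and T.~Hohage. Convergence rates for oversmoothing Banach space regularization. {\it Electron. Trans. Numer. Anal.}, 57:101--126, 2022.

\bibitem{Nat84} F.~Natterer. Error bounds for Tikhonov regularization in Hilbert scales. {\it Appl. Anal.}, 18:29--37, 1984.

\bibitem{RT10} M.~Ruzhansky and V.~Turunen. {\it Pseudo-Differential Operators and Symmetries}. Birkh\"auser, Basel, 2010.

\bibitem{Sch09} O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier and F.~Lenzen. {\it Variational Methods in Imaging}. Springer, New York, 2009.

\end{thebibliography}

\end{document}
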